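# From Fractional to Integral: Balancing Every Edge at a Factor 1+ε in Handovers Under Oblivious Client Mobility

Claude

*Autonomous unpublished manuscript*

***Abstract*—Association control in hierarchical federated learning computes a fractional assignment of clients to edge access points (APs) and rounds it. Under mobility the fractional assignment keeps changing, and every re-rounding costs handovers. We show that rounding can be kept accurate at every AP with almost no extra handovers. Let $n$ clients carry vectors in $\mathbb R^C$ of $\ell_1$ norm at most one. Let their fractional assignment to $m$ APs evolve arbitrarily, but independently of the rounding's random choices. Our online algorithm makes, in expectation, at most $1+\epsilon$ times as many handovers as the fractional assignment moves mass. At each time, with high probability, every AP is within $C^2\epsilon^{-1}\,\mathrm{polylog}(nmC/\epsilon)$ of its fractional load vector. For small $\epsilon$, an error of order $C/\epsilon$ is unavoidable, so the trade-off is optimal up to a factor $C$ and logarithms. The core is a fully dynamic carpool algorithm with vector-valued weights. For such weights, the previous algorithms with comparable error needed a number of changes per update linear in $mC$, although they allowed adaptive updates. When each move gives a client two uniformly random APs, we also construct the fractional assignment. Every AP then stays within $\widetilde O(C^2m/(\epsilon n))$ of the global label distribution.**

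***Index Terms*—Hierarchical federated learning, mobility, client-edge association, dynamic rounding, discrepancy.**

## I. Introduction

Hierarchical federated learning (HFL) places edge APs between mobile clients and the cloud [1]. Its error bounds grow with the divergence between the data at an AP and the global data [2], [3]. Liu, Zheng, Wu and Chen [3] observed that mobility gives control over this divergence, because a client can upload at any of several APs. Their offline method solves a fractional association problem and applies dependent rounding [4]. They also warn that frequent re-association harms training.

This leaves a basic question. As clients keep moving, can every AP retain the balance of the fractional solution without repeated re-association? There are three obstacles.

(1) *Rounding noise:* Independent rounding can follow a changing solution cheaply, but it leaves an error of order $\sqrt{k}$ at an AP with $k$ clients. Iterated rounding [5], [6] reduces this to $O(C)$ for $C$ classes. However, recomputing it may reassign most clients.

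(2) *Network size:* The fully dynamic vector balancing algorithm of Gupta et al. [7] attains small error. Its number of changes per update is linear in the dimension, which here is $mC$ for $m$ APs.

(3) *Mixed local data:* Polylogarithmic bounds are known for the carpool problem [7], [8], in which all clients are identical and split equally between two APs. Those algorithms use the combinatorics of unweighted graphs. For clients with different label distributions, alternating along a cycle no longer cancels their contributions.

We overcome these obstacles when the updates are oblivious to the rounding. This holds whenever mobility and the fractional optimizer do not react to the rounded association. Our contributions are as follows.

- We round any oblivious sequence of fractional associations online. Handovers exceed the fractional movement by a factor of at most $1+\epsilon$ in expectation. At each time, all APs have error $\widetilde O(C^2/\epsilon)$ with high probability (Theorem 1). The numbers of clients and APs enter only through logarithms, and a client may be split among any number of APs.
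- We solve the oblivious vector-valued carpool problem with error $\widetilde O(C^2/\gamma)$ and $\gamma$ expected sign changes per update, for any $0<\gamma\le1$ (Theorem 2).
- We show that error $\Omega(C/\epsilon)$ is necessary for $\epsilon\le1/32$ (Theorem 3).
- For uniformly random two-AP mobility, we construct the fractional solution too, and so keep every AP nearly IID (Theorem 4).

Section II gives the model and the main theorem. Section III reduces it to a two-choice problem, which Section IV solves. Section V gives the lower bound and the application. Sections VI and VII discuss related work and conclude. The proofs are in the appendices.

## II. Preliminaries

Table I lists the main notation. We write $\|z\|_Q^2=z^\top Qz$. The symbol $\widetilde O$ hides powers of $\log(nmC/\epsilon)$, with $\gamma$ in place of $\epsilon$ for the two-choice problem.

**TABLE I. Main notation**

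| Symbol | Meaning |
|---|---|
| $n,m,C$ | numbers of clients, APs and coordinates per AP |
| $\pi_i^t,\ H_i^t$ | fractional and integral association of client $i$ |
| $\mathcal M,\ W$ | fractional movement and number of handovers |
| $a_e,\ b_e$ | vector of an edge, and its head part |
| $x_e,\ \mu_e,\ \xi_e$ | sign, bias and rounding noise of an edge |

### A. Federated Learning

There are $n\ge2$ clients. Client $i$ has label distribution $d_i\in\mathbb R^C$ and normalized sample count $s_i\in(0,1]$. The distribution $\bar d_j$ of AP $j$ is the normalized sum of $s_id_i$ over its clients; it is arbitrary if the AP is empty. The aim in [3] is to keep $\bar d_j$ close to the global distribution $\hat d$.

We use a more general description. An *option* is a pair $o=(j,v)$, where $j\in\{0,\dots,m\}$, $v\in\mathbb R^C$ and $\|v\|_1\le1$. It means that a client contributes $v$ to AP $j$. The *idle* option $(0,0)$ represents an absent client. Let $\phi(o)\in(\mathbb R^C)^{m+1}$ have $v$ in block $j$ and zeros elsewhere.

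### B. Client Mobility Model

At time $t$, each client has a finitely supported probability distribution $\pi_i^t$ on options. We call $(\pi_i^t)$ the *plan*. For example, it may solve a linear program over the APs currently reachable. All clients are idle at time 0.

The plan is revealed online and is *oblivious*, meaning independent of the rounding algorithm's random choices. It is otherwise arbitrary, so it may describe moves, arrivals, departures and changes of data. Its movement up to time $T$ is

$$\mathcal M=\sum_{t=1}^T\sum_{i=1}^n d_{\rm TV}(\pi_i^t,\pi_i^{t-1}).$$

### C. Problem Formulation

At each time we must choose $H_i^t$ in the support of $\pi_i^t$. Let $W$ count the pairs $(i,t)$ with $t\le T$ and $H_i^t\ne H_i^{t-1}$. We call these *handovers*; they include arrivals and departures. The error of AP $j$ is

$$\mathrm{err}_j(t)=\Big\|\sum_i\big(\phi(H_i^t)-\mathbb E_{o\sim\pi_i^t}\phi(o)\big)_j\Big\|_1 .$$

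**Theorem 1.** For $0<\epsilon\le1$, there is a randomized online algorithm with the following properties for every fixed plan.

(a) For every $T$, $\ \mathbb EW\le(1+\epsilon)\mathcal M$.

(b) For every $t$, with probability at least $1-n^{-3}$,

$$\max_j\mathrm{err}_j(t)\le\mathcal D=O\big(C^2\epsilon^{-1}\log^{16}(nmC/\epsilon)\big).$$

*Proof:* See Appendix A. □

A random oblivious plan is covered by conditioning on it. The algorithm uses polynomially many real arithmetic operations per time step, amortized.

**Corollary 1.** Suppose client $i$ consumes bandwidth $c_{i,j}\in[0,1]$ at AP $j$. Let the plan give AP $j$ sample mass $k_j>0$ and label distribution $d_j^\pi$. With the handover and probability guarantees of Theorem 1,

$$\|\bar d_j-\hat d\|_1\le\|d_j^\pi-\hat d\|_1+O(\mathcal D/k_j)\quad\text{for all }j,$$

and each bandwidth load is within $O(\mathcal D)$ of its planned value.

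*Proof:* Use the vectors $\frac12(s_id_i,c_{i,j})\in\mathbb R^{C+1}$ and the inequality $\big\|\,y/\|y\|_1-z/\|z\|_1\big\|_1\le2\|y-z\|_1/\|z\|_1$. □

## III. Dynamic Rounding Framework

### A. Two-Choice Problem

There are $N$ *slots*. Slot $e$ holds two options $o_e^+,o_e^-$, initially idle. An *update* replaces one option in one slot. We maintain signs $x_e\in\{\pm1\}$, and the option selected by $x_e$ is the slot's *winner*. Viewing each slot as an edge between two APs gives the carpool problem with vector weights, which may differ at the two ends.

**Theorem 2.** Let $0<\gamma\le1$, $\nu\ge\max\{N,m+1,C,1/\gamma,4\}$ and $L=\lceil\log_2(8\nu)\rceil$. There is a randomized online algorithm with the following properties for every fixed sequence of $Y$ updates.

(a) In expectation, signs change at most $\gamma Y$ times and winners change at most $(\frac12+\gamma)Y$ times.

(b) After any fixed update, with probability at least $1-\nu^{-10}$, every block of $\sum_ex_e\big(\phi(o_e^+)-\phi(o_e^-)\big)$ has $\ell_1$ norm $O(C^2L^{15}/\gamma)$.

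Section IV proves this theorem.

### B. Framework Design

Give each client a complete binary tree of depth $B=\lceil\log_2n\rceil$. Label its leaves by independent samples from $\pi_i^t$. When the plan changes, update each leaf independently by a maximal coupling. A leaf then changes with probability $d_{\rm TV}(\pi_i^t,\pi_i^{t-1})$.

Each internal node is a slot holding the labels of its two children, and its own label is the winner. All nodes of one depth, across all clients, form one instance of the two-choice problem. These instances use independent randomness and $\gamma=\epsilon/(4B)$. We process them from the leaves upward, and $H_i^t$ is the label of the root.

The factor $\frac12$ in Theorem 2(a) offsets the doubling of the number of nodes at each depth. This is why the overall factor is $1+\epsilon$.

## IV. Design of the Lazy Cascade

Fix sufficiently large absolute constants $c_0,c_1,c_2$, in this order. Set

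$$\Lambda=c_0CL^4,\qquad \delta=\frac{\gamma}{c_2L^2\sqrt\Lambda},\qquad \eta=\nu^{-4},\qquad\eta'=\nu^{-2}.$$

Let $K$ be the least power of two that is at least $c_1\Lambda L^2/\delta^2$.

### A. Layer Decomposition

An update deletes the slot's old edge, if there is one, and inserts its new edge. We keep the edges in buckets $\mathcal B_0,\dots,\mathcal B_{L-1}$. To insert an edge, find the least $i$ with $1+\sum_{i'\le i}|\mathcal B_{i'}|\le2^i$. Rebuild $\mathcal B_i$ from this edge and those buckets, emptying the lower ones.

When a bucket is built, round each AP's degree in it up to a power of two. The endpoint of an edge with smaller degree is its *tail* and the other is its *head*, with ties broken arbitrarily. The edges with rounded degrees $(M,M')$, where $M\le M'$, form a *layer*. A layer only loses edges, and it is emptied when its bucket is merged or rebuilt.

Within a layer, treat an AP's roles as tail and as head as separate blocks. Let $a_e$ be the resulting two-block version of $\phi(o_e^+)-\phi(o_e^-)$, and let $b_e$ be its head part. Summing over the edges present, put

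$$G=\eta I+\sum_ea_ea_e^\top,\qquad G'=\eta'I+\sum_eb_eb_e^\top .$$

After creating a layer, and after each deletion from it, repeatedly *prune* an edge that violates

$$\|a_e\|_{G^{-1}}^2\le\Lambda/M,\qquad\|b_e\|_{G'^{-1}}^2\le\Lambda/M'. \tag{1}$$

Pruned edges are queued and inserted again before the next update. A *state* of a layer is its edge set after pruning finishes. Thus (1) holds in every state. The whole decomposition is a deterministic function of the updates.

**Lemma 1.** The procedure terminates. The initial sizes of all layers created during $Y$ updates sum to at most $4LY$. At any time there are at most $L^3$ layers, and each AP has at most $2L^2$ roles in them.

*Proof:* See Appendix B. □

### B. Signs Within a Layer

Each slot has a permanent independent threshold $U_e$, uniform on $[-1,1]$. Given a bias $\mu_e$, set $x_e=+1$ if $U_e<\mu_e$, and $x_e=-1$ otherwise. Define

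$$\xi_e=x_e-\mathrm{clip}_{[-1,1]}(\mu_e).$$

The *default sign* $g_e$ is the sign at bias zero. A slot outside all layers has bias zero. In particular, it has its default sign at the moment an option is replaced.

If $M'\le K$, all biases in the layer are zero. Otherwise let $h=1+\log_2(M'/K)$. Give each edge an independent level, with

$$p_\ell=\Pr(\text{level }\ell)=2^{-\ell}\quad(\ell<h),\qquad p_h=2^{-(h-1)}=K/M'.$$

Let $\sigma=\log_2(M/K)$ if $M>K\sqrt\Lambda$, and let $\sigma=1$ otherwise. Then $\sigma<h$. Write $E_\ell$ for the edges currently at level $\ell$.

Each level cancels the rounding noise of the preceding level by least squares. Levels $2,\dots,\sigma$ work on both endpoints, and later levels work only on heads. In all expressions belonging to level $\ell\ge2$, use

$$(v_e,\eta_\ell,\lambda_\ell)=\begin{cases}\big(a_e,\ \eta,\ 2\Lambda/(p_\ell M)\big),&\ell\le\sigma,\\ \big(b_e,\ \eta',\ 2\Lambda/(p_\ell M')\big),&\ell>\sigma,\end{cases}\qquad\theta_\ell=\frac{128L^2\lambda_\ell}{\delta}.$$

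If $\sigma>1$, level $\sigma+1$ is the *transfer level*. All other levels $\ell\ge2$ are *ordinary*.

**Algorithm 1: Lazy cascade, run at each state $t=0,1,\dots$ of a layer.**

1. Give level 1 bias zero. Perform steps 2–5 for $\ell=2,\dots,h$.
2. At an ordinary level, set $w_\ell=\sum_{e\in E_{\ell-1}}\xi_ev_e$. At the transfer level, set $w_\ell=\sum_{e\in E_1\cup\dots\cup E_\sigma}x_eb_e$.
3. Set $Q_\ell=p_\ell\eta_\ell I+\sum_{e\in E_\ell}v_ev_e^\top$ and $y_\ell=Q_\ell^{-1}w_\ell$.
4. For $e\in E_\ell$, compute the target $u_e=-\langle v_e,y_\ell\rangle$.
5. If $t=0$ or $|u_e-\mu_e|>\theta_\ell$, set $\mu_e=u_e$. Recompute $x_e$ and $\xi_e$.

Step 5 is the source of the savings. A least-squares correction may be spread over the whole network and have large $\ell_1$ norm. Its squared $\ell_2$ norm is small, however, and that is what a lazy update pays for.

The errors left by laziness are small at tails, but they can accumulate at a head of much larger degree. The transfer level removes them. It solves a separate $C$-dimensional problem at each head, which keeps its effect on the tails small.

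**Lemma 2.** In any fixed state, with probability at least $1-\nu^{-15}$, every block of $\sum_ex_ea_e$ has $\ell_1$ norm $O(L^3\Lambda^{3/2}/\delta)$.

**Lemma 3.** A layer with $q$ initial edges causes $O(L\sqrt\Lambda\,\delta q)$ expected sign changes. This includes changes from and back to the default signs.

*Proof:* See Appendix C for both lemmas. □

*Proof of Theorem 2:* Lemmas 1 and 3 give $O(L^2\sqrt\Lambda\,\delta Y)\le\gamma Y$ expected sign changes. Apart from sign changes, a winner changes only when $g_e$ selects the option being replaced. This has probability $\frac12$ for each update, which proves (a).

Lemmas 1 and 2 and a union bound give error $O(L^5\Lambda^{3/2}/\delta)=O(C^2L^{15}/\gamma)$, which proves (b). Neither argument needs independence between layers. □

## V. Performance Evaluation

### A. Lower Bound

**Theorem 3.** Let $0<\epsilon\le1/32$. Suppose an online algorithm satisfies $\mathbb EW\le(1+\epsilon)\mathcal M$ for every plan. There is a fixed plan, with two APs and $O(C/\epsilon^2)$ clients, on which some AP has expected error at least $C/(400\epsilon)$ at some time.

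*Proof:* See Appendix D. □

Obliviousness is also necessary for small $\epsilon$. Let $n$ identical clients arrive with equal shares at two APs. An adaptive adversary then removes $n/4$ clients from AP 1, stopping if it becomes empty. For $\epsilon\le1/20$, the budget allows at most $n/16$ additional handovers, and each changes the load difference by two. The error must therefore reach $\Omega(n)$.

### B. Random Mobility

Suppose all clients have equal sample counts and arbitrary fixed label distributions. Each client can reach two APs, drawn independently and uniformly. At each step one client, chosen by an arbitrary fixed schedule, moves and draws a fresh pair. This is a two-AP version of the random mobility pattern in [3]. Let $k=n/m$ and $\hat d=\frac1n\sum_id_i$.

**Theorem 4.** In this model, for $0<\epsilon\le1$, there is an online policy with $\mathbb EW\le(1+\epsilon)(n+T)$ over the initial association and $T$ moves. At each time, with probability at least $1-2n^{-3}$,

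$$\max_j\|\bar d_j-\hat d\|_1=\widetilde O\big(C^2/(\epsilon k)\big).$$

*Proof:* See Appendix D. □

Uncontrolled association has divergence of order $k^{-1/2}$ even for two equally frequent one-class client types.

## VI. Related Works and Discussion

*Association control* under mobility is studied in [3] and [9]. Theorem 1 supplies a dynamic rounding step for any fractional method of this kind. It does not bound the movement of that method's plan, and we make no claim about training accuracy.

*Dynamic discrepancy* is the closest earlier work. Gupta et al. [7] obtain near-optimal discrepancy for general vectors with $O(d\log T)$ changes per update in dimension $d$. Akbas and Sra [10] use the same architecture with sharper static rounding. For unweighted graphs, [7] obtains polylogarithmic discrepancy and recourse, and Efron, Patel and Stein [8] obtain discrepancy 3 with $O(\log^2m)$ recourse. These results allow adaptive updates. Against oblivious updates, Theorem 2 extends the polylogarithmic guarantees to vector weights and lowers the recourse below one. Online balancing without recourse [11], [12] treats insertions only.

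*Low-recourse optimization* includes fractional packing and covering algorithms [13], load balancing with multiplicative guarantees [14], and dynamic rounding of matchings [15]. Our guarantee is additive, two-sided and vector-valued at every AP.

Several ingredients come from earlier work. The buckets are the logarithmic method [16], combined with pruning and reinsertion as in [7]. The determinant argument is familiar from online row sampling [17]. Biasing signs against an imbalance is the idea of the self-balancing walk [11]. Repeated halving goes back to [18] and is used dynamically in [15]. The new elements are the lazy cascade, its transfer level, and the tree reduction that preserves movement up to $1+\epsilon$.

## VII. Conclusion

Under oblivious updates, any fractional association can be followed with a factor $1+\epsilon$ in expected handovers and error $\widetilde O(C^2/\epsilon)$ at every AP. For a fixed number of classes, this trade-off is optimal up to logarithms. We have not closed the gap between $C$ and $C^2$, and the logarithmic exponent is not optimized.

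## Appendix A: Proof of Theorem 1

Use Theorem 2 with $\nu=\max\{2n^2,m+1,C,1/\gamma\}$. The updates at depth $r$ depend only on the plan, the leaves and the instances at greater depths. We may condition on these and treat the updates as fixed.

Let $W_r$ count label changes at depth $r$. Then $\mathbb EW_B=2^B\mathcal M$ and $\mathbb EW_r\le(\frac12+\gamma)\mathbb EW_{r+1}$. Hence

$$\mathbb EW_0\le(1+2\gamma)^B\mathcal M\le e^{\epsilon/2}\mathcal M\le(1+\epsilon)\mathcal M.$$

Each root carries the label of one of its leaves, so it lies in the support of the plan.

Let $\Phi_r$ be $2^{-r}$ times the sum of $\phi$ over all labels at depth $r$. Then $\Phi_0$ is the actual load, and

$$\Phi_r-\Phi_{r+1}=2^{-r-1}\sum_{e\text{ at depth }r}x_e\big(\phi(o_e^+)-\phi(o_e^-)\big).$$

By Theorem 2(b), every block of $\Phi_0-\Phi_B$ has norm $O(C^2L^{15}/\gamma)$, except with probability $B\nu^{-10}$.

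Finally, $\Phi_B$ is a sum of $n2^B$ independent terms with coordinates bounded by $2^{-B}$, and its mean is the planned load. Since $2^B\ge n$, Hoeffding's inequality bounds all its coordinate deviations by $O(\sqrt L)$, except with probability $\nu^{-10}$. This proves (b). □

## Appendix B: Proof of Lemma 1

There are at most $L$ rounded degrees, hence at most $L^2$ layers per bucket. An AP has one rounded degree in a bucket, so it has at most $2L$ roles there.

Consider a bucket built with $f$ edges. Its layer $(M,M')$ has at most $4f/M$ tails and $4f/M'$ heads. So $\log\det(G/\eta)$ starts at $O(CLf/M)$, never increases, and remains nonnegative. Removing $e$ multiplies $\det G$ by $1-\|a_e\|^2_{G^{-1}}$. A pruning under the first rule of (1) therefore lowers the logarithm by more than $\Lambda/M$. There are $O(CLf/\Lambda)$ such prunings. The same argument applies to $G'$ and the second rule. Over all its layers, the bucket loses at most $O(CL^3f/\Lambda)\le f/(8L)$ edges to pruning.

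At any moment, let $Y'$ count the insertions processed, including reinsertions. Let $S$ be the total size of the buckets built. By the minimality of $i$, at least half the edges of a rebuilt bucket are new or come from lower buckets. Each inserted edge is counted this way at most $L$ times before it is deleted or pruned. Thus $S\le2LY'$, and

$$Y'\le Y+S/(8L)\le Y+Y'/4.$$

So $Y'\le2Y$ and $S\le4LY$, which also proves termination. □

## Appendix C: Proofs of Lemmas 2 and 3

Fix a layer with $q\le\nu$ initial edges. Its sequence of states is deterministic and has at most $q$ transitions. Its edges belong to distinct slots, so their thresholds are independent.

Given the levels and the thresholds below level $\ell$, the entire bias trajectories at level $\ell$ are determined. The noise trajectories $\xi_e(\cdot)$ at that level are then independent and centered. Each value has variance at most one and lies in an interval of length two.

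Hoeffding's inequality gives

$$\Big|\sum_e\alpha_e\xi_e\Big|=O(\sqrt L)\,\|\alpha\|_2 \tag{2}$$

for deterministic coefficients on one level, except with probability $\nu^{-30}$. Apply this to each coordinate and use Cauchy–Schwarz. The noise of $f$ edges of one level in one block then has $\ell_1$ norm

$$O(\sqrt{CLf}). \tag{3}$$

If $M'\le K$, (3) proves Lemma 2, and Lemma 3 is trivial. Assume from now on that $M'>K$.

### 1) The random levels

We use the matrix Bernstein inequality [19, Thm. 1.4]. For independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le R$ and $\|\sum\mathbb EZ_i^2\|\le V$, it gives

$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge z\Big)\le2d\exp\Big(-\frac{z^2/2}{V+Rz/3}\Big).$$

Suppose $\Gamma=\eta_0I+\sum vv^\top$ and every $\|v\|^2_{\Gamma^{-1}}\le\lambda$. Sample the vectors independently with probability $p$. Taking $R=\lambda$, $V=p\lambda$ and $z=p/2$ shows that

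$$\tfrac p2\Gamma\preceq p\eta_0I+\sum_{\rm sampled}vv^\top\preceq2p\Gamma, \tag{4}$$

except with probability $2de^{-p/(10\lambda)}$.

Let $\mathcal G$ be the event that the following hold in all states.

- Inequality (4) holds for $G'$ at every level. Every head has at most $2p_\ell M'$ edges at level $\ell$.
- If $\sigma>1$, inequality (4) holds for $G$ at every level $\ell\le\sigma$. Every tail has at most $2p_\ell M$ edges at each such level, and at most $4K$ edges at levels $\ge\sigma$.

We have $p_\ell M'\ge K$ always, and $p_\ell M\ge K$ for the levels in the second item. Thus (1), (4) and Chernoff's bound give

$$\Pr(\mathcal G^c)\le\nu^{O(1)}e^{-K/(10\Lambda)}\le\delta\nu^{-20}.$$

There are never more than $q(q+1)$ sign changes, so $\mathcal G^c$ is negligible for both lemmas. Fix levels satisfying $\mathcal G$.

Since $p_{\ell-1}\le2p_\ell$, in every state and for every present edge $e$,

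$$\|v_e\|^2_{Q_\ell^{-1}}\le\lambda_\ell\le\frac{2\delta^2}{c_1L^2},\qquad\sum_{f\in E_{\ell-1}}v_fv_f^\top\preceq8Q_\ell,\qquad\theta_\ell\le\delta. \tag{5}$$

The sum of $v_fv_f^\top$ over all present edges is at most $(2/p_\ell)Q_\ell$. The coefficients of $w_\ell$ are at most two in absolute value, and $p_\ell\ge1/\nu$. Writing $\rho_\ell=p_\ell\eta_\ell y_\ell$, we obtain

$$\|w_\ell\|_{Q_\ell^{-1}}\le3\sqrt{\nu/p_\ell}\le3\nu,\qquad\|\rho_\ell\|_2\le3\sqrt{\eta_\ell\nu}. \tag{6}$$

In particular, each block of $\rho_\ell$ has $\ell_1$ norm at most three.

### 2) Proof of Lemma 2

Fix a state. We use (2) at most $\nu^8$ times and assume that all these bounds hold.

At an ordinary level, (2) and (5) give $|u_e|=O(\sqrt{L\lambda_\ell})\le\delta$. Hence $|\mu_e|\le2\delta$, and no clipping occurs there. At every level $\ell\ge2$,

$$\sum_{e\in E_\ell}u_ev_e=-w_\ell+\rho_\ell .$$

If $\sigma>1$, telescoping gives

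$$\sum_{\ell\le\sigma}\sum_{e\in E_\ell}x_ea_e=\sum_{e\in E_\sigma}\xi_ea_e+\sum_{\ell=2}^\sigma\Big(\rho_\ell+\sum_{e\in E_\ell}(\mu_e-u_e)a_e\Big). \tag{7}$$

*The transfer level.* Suppose $\sigma>1$. Put $p=p_{\sigma+1}$ and $Q=Q_{\sigma+1}$. The matrix $Q$ is block diagonal. Let $R_j$ be the $Q^{-1}$ norm of the block of $w_{\sigma+1}$ at head $j$. This vector is the corresponding block of (7), whose terms we bound separately.

- The noise term has norm $O(\sqrt{CL})$, by (2) and (5).
- Each $\rho_\ell$ has norm at most $3\sqrt{\eta\nu/(p\eta')}\le3$, by (6).
- The lazy errors of level $\ell$ form a coefficient vector of Euclidean norm at most $\theta_\ell\sqrt{2p_\ell M'}$. Also $\sum_{e\in E_\ell}b_eb_e^\top\preceq(4p_\ell/p)Q$. Their contribution is thus at most $\sqrt8\,p_\ell\theta_\ell\sqrt{M'/p}$. Since $p_\ell\theta_\ell=p_\sigma\theta_\sigma\le2p\delta$, this is $O(\delta\sqrt{pM'})$.

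As $pM'\ge K\ge CL/\delta^2$, we conclude that

$$R_j=O(L\delta\sqrt{pM'}),\qquad|u_e|\le\sqrt{\lambda_{\sigma+1}}\,R_j=O(L\delta\sqrt\Lambda) \tag{8}$$

for $e\in E_{\sigma+1}$ with head $j$. By the choice of $c_2$, no clipping occurs at this level either.

*Heads.* For either case of $\sigma$, telescoping now gives

$$\sum_ex_eb_e=\sum_{e\in E_h}\xi_eb_e+\sum_{\ell>\sigma}\Big(\rho_\ell+\sum_{e\in E_\ell}(\mu_e-u_e)b_e\Big).$$

A head has at most $2K$ edges at level $h$, so (3) bounds the first term by $O(\sqrt{CLK})$. Each level of the second sum contributes at most $3+2p_\ell M'\theta_\ell=O(L^2\Lambda/\delta)$.

*Tails.* If $\sigma>1$, the last sum in (7) contributes $O(L^3\Lambda/\delta)$ in the same way. The remaining terms involve at most $4K$ edges. Their noise contributes $O(L\sqrt{CLK})$, and by (8) their biases contribute $O(KL\delta\sqrt\Lambda)$.

If $\sigma=1$, the tail has at most $K\sqrt\Lambda$ edges, and all biases are at most $2\delta$. Its error is $O\big(L\sqrt{CLK\sqrt\Lambda}+\delta K\sqrt\Lambda\big)$.

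All these quantities are $O(L^3\Lambda^{3/2}/\delta)$. □

### 3) The cost of lazy updates

Suppose $\mu$ follows $u=u'+u''$ by step 5, with threshold $\theta$. Let $\mathrm{TV}$ denote total variation while the edge is present. Then

$$\mathrm{TV}(\mu)\le\frac{8L}{\theta}\sum_P(\Delta_Pu')^2+2\,\mathrm{TV}(u''). \tag{9}$$

Here $P=(t,t']$ ranges over dyadic intervals within the edge's lifetime, and $\Delta_P$ denotes the increment over $P$.

To prove this, note that the jumps of $\mu$ equal increments of $u$ over disjoint intervals, each exceeding $\theta$ in absolute value. If $|\Delta u''|\ge|\Delta u|/2$, charge the jump to $\mathrm{TV}(u'')$. Otherwise $|\Delta u|\le4(\Delta u')^2/\theta$. Split the interval into at most $2L$ dyadic intervals and apply Cauchy–Schwarz. This gives (9).

Let $q_\ell$ be the initial number of edges at level $\ell$, and put

$$J_\ell=\mathbb E\sum_{e\text{ at level }\ell}\mathrm{TV}(\mu_e).$$

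Including the moves from and back to bias zero, the expected variation at this level is at most

$$V_\ell=2J_\ell+2\,\mathbb E\sum_{e\text{ at level }\ell}|\mu_e(0)|.$$

A change $\Delta\mu_e$ flips the sign with conditional probability at most $|\Delta\mu_e|/2$. It therefore suffices to bound $\sum_\ell V_\ell$.

### 4) Ordinary levels

Fix $P=(t,t']$ and omit the subscript $\ell$ from $Q,w,y$. We have

$$y(t')-y(t)=Q(t)^{-1}\Delta_Pw+\big(Q(t')^{-1}-Q(t)^{-1}\big)w(t'). \tag{10}$$

Let $n_\ell(P)$ count the level-$\ell$ edges removed during $P$. Let $J_\ell(P)$ be the part of $J_\ell$ incurred during $P$.

For a surviving edge, $\mathbb E(\Delta_P\xi_e)^2\le2\,\mathbb E|\Delta_P\mu_e|$. A removed edge contributes variance at most one. Use conditional independence, (5), and $Q(t')\preceq Q(t)$. The first term of (10) then has expected squared $Q(t')$ norm at most

$$\lambda_\ell\big(n_{\ell-1}(P)+2J_{\ell-1}(P)\big).$$

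For the second term, let $X=Q(t')^{1/2}Q(t)^{-1}Q(t')^{1/2}$. Then $0\preceq X\preceq I$, and

$$\operatorname{tr}(I-X)=\operatorname{tr}\big(Q(t)^{-1}(Q(t)-Q(t'))\big)\le\lambda_\ell n_\ell(P). \tag{11}$$

The term's $Q(t')$ norm equals $\|(I-X)Q(t')^{-1/2}w(t')\|_2$. Since $\mathbb E\,w(t')w(t')^\top\preceq8Q(t')$, its expected square is at most $8\lambda_\ell n_\ell(P)$.

Now $\sum_{e\in E_\ell(t')}(\Delta_Pu_e)^2\le\|y(t')-y(t)\|^2_{Q(t')}$. Summing over the at most $L$ dyadic scales gives

$$\mathbb E\sum_{e,P}(\Delta_Pu_e)^2\le16L\lambda_\ell(q_{\ell-1}+q_\ell+J_{\ell-1}).$$

Apply (9) with $u''=0$ to obtain

$$J_\ell\le\delta(q_{\ell-1}+q_\ell+J_{\ell-1}). \tag{12}$$

Also $\mathbb E|\mu_e(0)|\le\sqrt{8\lambda_\ell}\le\delta$. Since $J_1=0$ and $\delta\le\frac12$,

$$\sum_{\ell\le\sigma}V_\ell=O(\delta q). \tag{13}$$

If $\sigma=1$, all levels above the first are ordinary. Then (12) gives $\sum_\ell V_\ell=O(\delta q)$, and Lemma 3 follows.

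### 5) The transfer level

Suppose $\sigma>1$. Use $p,Q,R_j$ as above, and put $\lambda=\lambda_{\sigma+1}$. The estimate (8) fails with probability at most $\nu^{-20}$, while $R_j\le3\nu$ always holds by (6). Thus

$$\mathbb ER_j(t)=O(L\delta\sqrt{pM'}). \tag{14}$$

In particular, the initial biases have expected total size $O(L\delta\sqrt\Lambda\,q)$.

For an edge at a level $\le\sigma$, write $x_e=g_e+z_e$, and set $z_e=0$ after its removal at state $t_e$. By (13), the expected total variation of all the $z_e$ is $O(\delta q)$. For an edge $f$ at the transfer level, define

$$u'_f(t)=\sum_{e:\,t_e\le t}g_e\big\langle b_f,Q(t_e-1)^{-1}b_e\big\rangle,\qquad u''_f=u_f-u'_f,$$

where the sum is over levels $\le\sigma$.

The $g_e$ are independent uniform signs, and their coefficients are deterministic. By (5), each removed edge contributes at most $\lambda$ to $\mathbb E\sum_f(\Delta_Pu_f')^2$, for one interval at each scale. The first term of (9) therefore contributes at most $\delta q$.

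To bound $u''$, apply (10) to consecutive states. For a vector $y$ supported at one head, Cauchy–Schwarz gives

$$\sum_{f\in E_{\sigma+1}(t)}|\langle b_f,y\rangle|\le\sqrt{2pM'}\,\|y\|_{Q(t)} . \tag{15}$$

There are two contributions.

- A change $\Delta z_e$ costs at most $\sqrt{2pM'\lambda}\,|\Delta z_e|=2\sqrt\Lambda\,|\Delta z_e|$. The expected total is $O(\sqrt\Lambda\,\delta q)$.
- Suppose $r$ transfer-level edges are removed at head $j$ in step $t$. Apply (11) to that block and use $\|I-X\|\le\operatorname{tr}(I-X)$. By (15), the change of $Q$ costs at most $\sqrt{2pM'}\,\lambda rR_j(t)$. By (14), the expected total is $O(L\delta\Lambda q_{\sigma+1})$.

Consequently,

$$J_{\sigma+1}=O\big(\sqrt\Lambda\,\delta q+L\delta\Lambda q_{\sigma+1}\big).$$

Now average over the levels. Since $p\le K/M<\Lambda^{-1/2}$, we have $\mathbb E[q_{\sigma+1}\mathbf 1_{\mathcal G}]\le q/\sqrt\Lambda$. The transfer level thus costs $O(L\sqrt\Lambda\,\delta q)$. The later levels are ordinary, and (12) preserves this bound. This proves Lemma 3. □

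## Appendix D: Proofs of Theorems 3 and 4

### 1) Proof of Theorem 3

Let $r=\lfloor1/(512\epsilon^2)\rfloor$. For each class, bring in $r$ clients whose vector is that class's unit vector, with equal shares at two APs. Then remove each client independently with probability $\frac12$.

Every arrival and departure forces a handover and contributes one to $\mathcal M\le2rC$. So at most $2\epsilon rC$ surviving clients change AP in expectation.

Condition on the associations before the departures, and encode them by signs. Within one class, the sum of the survivors' old signs is a constant plus half a sum of $r$ independent uniform signs. By symmetry and Khintchine's inequality, its expected absolute value is at least $\sqrt{r/8}$. Each further handover changes one such sum by two, and the error at AP 1 is half the sum of their absolute values. Hence

$$\mathbb E\,\mathrm{err}_1\ge\frac C2\big(\sqrt{r/8}-4\epsilon r\big)\ge\frac C2\sqrt{r/32}\ge\frac{C}{400\epsilon}.$$

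Some fixed departure set attains at least this average. □

### 2) Proof of Theorem 4

We construct a plan and apply Theorem 1. In this proof only, set

$$L=\lceil\log_2(8nmC/\epsilon)\rceil,\quad\eta=\frac1{nC},\quad\Lambda=cCL,\quad Z=\lceil c'\Lambda L^2/\epsilon^2\rceil,$$

with sufficiently large constants. All tail bounds below fail with probability at most $2^{-20L}$ each.

*Grouping.* Given a set of $f$ clients, let $\Sigma=\eta I+\sum d_id_i^\top$ over those remaining. Repeatedly remove a client with $\|d_i\|^2_{\Sigma^{-1}}>\Lambda/f$. The determinant argument of Appendix B shows that at most half are removed. Make the survivors a group and recurse on the others. This gives at most $L$ groups. In a group of size $q$, every client satisfies $\|d_i\|^2_{\Sigma^{-1}}\le\lambda:=\Lambda/q$.

We use the following consequence of the scalar Bernstein inequality. Let $q'$ independent centered variables satisfy $|\zeta_i|=O(\beta)$ and $\mathbb E\zeta_i^2=O(\beta^2/m)$. Then

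$$\Big\|\sum_i\zeta_id_i\Big\|_1=O\Big(\beta\big(\sqrt{CLq'/m}+CL\big)\Big). \tag{16}$$

If $q\le mZ$, give each client equal shares at its APs $j_i,j_i'$. By (16), the group's load at every AP is within $\widetilde O(C/\epsilon)$ of its mean.

Otherwise, (4) provides a fixed split $F_1,F_2$ of the group such that both matrices $\Sigma_r=\frac\eta2I+\sum_{i\in F_r}d_id_i^\top$ lie between $\Sigma/4$ and $\Sigma$. Each half corrects the imbalance of the other. We describe the correction made by $F_2$.

*The plan.* Define

$$w_j=\sum_{i\in F_1}\Big(\frac{\mathbf 1[j_i=j]+\mathbf 1[j_i'=j]}2-\frac1m\Big)d_i .$$

Refresh a stored copy $\tilde w_j$ initially and after every $mZ$ moves. Put $y_j=\frac m2\Sigma_2^{-1}\tilde w_j$, so that $\sum_jy_j=0$. Starting from equal shares, client $i\in F_2$ shifts mass

$$\mu_i=\langle d_i,y_{j_i}-y_{j_i'}\rangle$$

from $j_i$ to $j_i'$, clipped to $[-\frac12,\frac12]$.

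*Error.* The variable $\langle d_i,y_j\rangle$ is a sum of independent centered terms. Each term and the total variance are $O(m\lambda)$. Since $m\lambda\le\Lambda/Z$, Bernstein's inequality bounds all these variables by $\beta=O(\sqrt{Lm\lambda})\le\frac14$. So no clipping occurs.

Condition on the history of $F_1$. The shifts of different clients in $F_2$ are then independent, and their mean effect at AP $j$ is

$$-\frac2m\sum_{i\in F_2}d_i\langle d_i,y_j\rangle=-\tilde w_j+\frac\eta2\Sigma_2^{-1}\tilde w_j.$$

The last term has $\ell_1$ norm $O(\sqrt{C\eta q})=O(1)$. By (16), the fluctuation around this mean is $\widetilde O(C)$. The difference $w_j-\tilde w_j$ involves at most $mZ$ clients, so (16) bounds it by $\widetilde O(C/\epsilon)$. Summing over groups, every planned load is within $\widetilde O(C/\epsilon)$ of $k\hat d$.

*Movement.* A move changes only the mover's plan, at cost at most one. At a refresh, independence and $\|d_i\|^2_{\Sigma_2^{-1}}\le4\lambda$ give

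$$\mathbb E\|\Delta y_j\|^2_{\Sigma_2}\le m^2Z\lambda .$$

The APs of clients in $F_2$ are uniform and independent of $\Delta y$. Hence $\mathbb E\sum_{i\in F_2}(\Delta\mu_i)^2\le4m^2Z\lambda$, and Cauchy–Schwarz gives

$$\mathbb E\sum_{i\in F_2}|\Delta\mu_i|\le2m\sqrt{Z\Lambda}.$$

There are at most $2L$ halves, so a refresh costs at most $\epsilon mZ/3$ in expectation. Thus $\mathbb E\mathcal M\le n+(1+\epsilon/3)T$.

The plan is independent of the rounding. Apply Theorem 1 with $\epsilon/3$, and normalize the loads as in Corollary 1. □
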